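# The in-block reconstruction threshold of a 4 states symmetric model with different in-block and out-block mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with two blocks of two states, each block having its own mutation rate, is run on the $d$-ary tree. The reconstruction problem asks whether a distant level retains any information on the root. We ask when it retains the difference between the two states of one given block. The known bounds, due to Kesten and Stigum and to Mossel and Peres, do not match. We identify the threshold as $d\lambda_3^2\Lambda=1$, where $\lambda_3$ is the eigenvalue of that block and $\Lambda$ is a growth rate attached to the chain in which the block is merged into one state. For robust reconstruction this holds for all positive transition matrices. For ordinary reconstruction it holds at large degree, and at every degree in a neighborhood of the non-reconstruction region. We also determine how fast the difference is forgotten. When the other two eigenvalues are critical, the decay has the irrational exponent $2+\sqrt5$, whatever the degree.

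**Key words.** Reconstruction, Markov random fields on trees, Kesten–Stigum bound, Critical exponent, Phase transition

**AMS subject classifications.** 60K35, 62F15, 82B20, 82B27

## 1. Introduction

### 1.1. The in-block reconstruction problem

Consider the rooted tree in which every vertex has $d\ge2$ children. The root $\rho$ receives a uniform spin $\sigma_\rho\in\{1,2,3,4\}$, and spins propagate independently along the edges according to

$$
\mathbf P=\left(\begin{array}{cc|cc}p_0&p_1&p_2&p_2\\ p_1&p_0&p_2&p_2\\ \hline p_2&p_2&\bar p_0&\bar p_1\\ p_2&p_2&\bar p_1&\bar p_0\end{array}\right).
$$

All entries are assumed positive. This is the model of Liu and Ning [8]. In phylogenetics it is the Tamura–Nei model [16] with equal base frequencies. It is parametrized by its nontrivial eigenvalues

$$
\lambda_1=p_0-p_1,\qquad \lambda_2=p_0+p_1-2p_2,\qquad \lambda_3=\bar p_0-\bar p_1,
$$

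and it is the $4$-state Potts model when these are equal. Let $\sigma(n)$ be the configuration at level $n$, and let $\sigma^i(n)$ be $\sigma(n)$ conditioned on $\sigma_\rho=i$.

**Definition 1.1.** The model is *reconstructible* if $\limsup_n d_{TV}(\sigma^i(n),\sigma^j(n))>0$ for some $i,j$. It is *in-block reconstructible* if this holds for $(i,j)=(3,4)$. It is *robustly in-block reconstructible* if, for every $\theta\in(0,1]$, the latter remains true after the labels $3$ and $4$ are exchanged independently at each vertex of level $n$ with probability $(1-\theta)/2$.

The results for the pair $(1,2)$ follow by exchanging $\lambda_1$ and $\lambda_3$.

### 1.2. Existing results on reconstruction

Reconstruction holds above the Kesten–Stigum bound, that is, when $d\max_a\lambda_a^2>1$ [7]. This bound is the threshold for symmetric and nearly symmetric binary channels [1, 2, 4], and for reconstruction from very noisy leaves in general [6]. It is not the threshold for Potts models with at least five states [15].

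We use two results on the $4$-state Potts model with eigenvalue $\lambda$ on the $d$-ary tree.

* **(P1)** It is non-reconstructible at $\lambda=d^{-1/2}$. Mossel, Sly and Sohn [11, Theorem 1.12] proved this for large $d$. A computer-assisted proof for every $d\ge2$ is given in [12].
* **(P2)** If $d\le24$, it is reconstructible at $\lambda=-d^{-1/2}$, whenever this value is admissible [11, Theorem 1.13].

Both were predicted in [14]. We need (P1) only to verify the hypothesis of our theorems at specific parameters, in Corollary 1.3 and Remark 6.1.

For the matrix $\mathbf P$, Liu and Ning [8] derived a quadratic recursion for the second moments of the posterior, and argued from it that the Kesten–Stigum bound is not tight. We rederive the recursion but do not use that conclusion (see Remark 6.1).

### 1.3. Existing results for a given pair of states

Much less is known about a prescribed pair. The Kesten–Stigum argument gives in-block reconstruction when $d\lambda_3^2>1$. Mossel and Peres [10, Theorem 4.2] revealed the cluster of the root inside its block, and showed that in-block reconstruction fails when

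$$
d\lambda_3^2\le\beta:=\frac{1+\lambda_2}{2}=\bar p_0+\bar p_1 .
$$

For hierarchical block models, Peel and Schaub [13] studied a nested detectability limit heuristically and numerically, also treating the coarse blocks as known. Thus the threshold in $d\lambda_3^2$ lies in $[\beta,1]$. We know of no result that locates it when the blocks can be recovered only in part.

### 1.4. Motivation and main result

Neither bound involves $\lambda_1$. Yet a slowly mutating first block helps to locate the second block in the tree, and this should help to tell $3$ from $4$. We ask how large the effect is.

Let $\tau(n)$ be $\sigma(n)$ with the states $3$ and $4$ merged. This is a $3$-state broadcast model, the *merged model*, and it does not depend on $\lambda_3$. Fix a path $\rho=v_0,v_1,v_2,\dots$ and set

$$
W_n=\mathbf P\big(\sigma_{v_0},\dots,\sigma_{v_n}\in\{3,4\}\mid\tau(n)\big),\qquad
\Lambda=\Lambda(d,\lambda_1,\lambda_2)=\beta^{-2}\lim_{n\to\infty}\big(\mathbf EW_n^2\big)^{1/n}. \tag{1.1}
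$$

Here $\mathbf EW_n^2$ is the probability that two independent samples from the posterior both keep the path in the second block.

**Main Theorem.** *The limit in (1.1) exists, and the following hold.*

**(i)** *One has $1\le\Lambda<1/\beta$. Moreover $\Lambda>1$ if and only if the merged model is reconstructible, which is the case whenever $d\max\{\lambda_1^2,\lambda_2^2\}>1$.*

**(ii)** *The model is robustly in-block reconstructible if $d\lambda_3^2\Lambda>1$, and it is not if $d\lambda_3^2\Lambda<1$.*

**(iii)** *The model is in-block reconstructible if and only if $d\lambda_3^2\Lambda>1$, in each of the following cases:*

* *(a) $d\ge2$ is arbitrary, and $(\lambda_1,\lambda_2,\lambda_3)$ lies in a certain open set containing all non-reconstructible parameters;*
* *(b) $(\lambda_1,\lambda_2)\ne(0,0)$ and $d\ge d_0(\lambda_1,\lambda_2)$. In this case $\Lambda=1/\beta-O(e^{-cd})$ for some $c>0$.*

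By (i) and (ii), at every degree the bound $d\lambda_3^2=1$ stops being tight as soon as the merged model is reconstructible. Outside the two ranges in (iii), we do not know whether the ordinary threshold can be lower than the robust one.

The second result describes how fast the difference between $3$ and $4$ is lost. Put

$$
q_3(n)=2\,\mathbf E\big[\mathbf P(\sigma_\rho=3\mid\sigma(n))-\mathbf P(\sigma_\rho=4\mid\sigma(n))\big]^2 .
$$

**Theorem 1.2.** *If the model is not in-block reconstructible, then $q_3(n)^{1/n}\to d\lambda_3^2\Lambda$. If the model is non-reconstructible and $0<d\lambda_3^2<1$, then for some $C>0$*

$$
q_3(n)\sim C\,(d\lambda_3^2)^n\,n^{\eta},\qquad
\eta=\begin{cases}0&\text{if } d\lambda_2^2<1,\\ 1&\text{if } d\lambda_1^2<d\lambda_2^2=1,\\ 2+\sqrt5&\text{if } d\lambda_1^2=d\lambda_2^2=1,\end{cases}
$$

*and $d_{TV}(\sigma^3(n),\sigma^4(n))\asymp q_3(n)^{1/2}$.*

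The same constant gives the slope at which the threshold leaves the Kesten–Stigum bound.

**Corollary 1.3.** *Let $d\ge2$.*

*(a) If $\lambda_1=\lambda_2=d^{-1/2}>|\lambda_3|>0$, then*

$$
d_{TV}(\sigma^3(n),\sigma^4(n))\asymp(\sqrt d\,|\lambda_3|)^n\,n^{1+\sqrt5/2}.
$$

*(b) If $\lambda_1=\lambda_2=\sqrt{(1+\varepsilon)/d}$ with $\varepsilon>0$ small, then the model is in-block reconstructible if and only if*

$$
d\lambda_3^2>1/\Lambda=1-(2+\sqrt5)\,\varepsilon+O(\varepsilon^2).
$$

*If instead $\lambda_1$ is fixed with $d\lambda_1^2<1$, the same holds with $1$ in place of $2+\sqrt5$.*

### 1.5. Structure of the paper and proof sketch

Section 2 sets up the recursion for the law of the posterior. In Section 3 we linearize it around the limit of the merged model, and $\Lambda$ appears as the Perron eigenvalue. This is enough for parts (i) and (ii).

The difficulty in part (iii) is feedback. Information on $3$ versus $4$ improves the knowledge of the blocks, which in turn amplifies that information. Section 4 controls the feedback by comparing two fixed points in the convex order. Near the Potts point the feedback cancels the saturation exactly at second order, so a third-order term is needed. Section 5 proves the Main Theorem, and Section 6 proves Theorem 1.2 and Corollary 1.3.

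Several tools have earlier sources. Moment expansions go back to [3, 2, 15], and the cubic Potts coefficient recomputed in Lemma 4.3 was found in [14, 11]. Comparison of channels on trees is used in [4, 5]. Contraction at large signal is the idea behind [9].

## 2. Preparation

### 2.1. Notations

Write $\langle\cdot\rangle$ for the average over the four states. The functions

$$
\phi_1=\sqrt2\,(1,-1,0,0),\qquad \phi_2=(1,1,-1,-1),\qquad \phi_3=\sqrt2\,(0,0,1,-1)
$$

are orthonormal eigenvectors of $\mathbf P$, and

$$
\phi_1^2=1+\phi_2,\quad \phi_2^2=1,\quad \phi_3^2=1-\phi_2,\quad \phi_1\phi_2=\phi_1,\quad \phi_2\phi_3=-\phi_3,\quad \phi_1\phi_3=0. \tag{2.1}
$$

Let $\phi=(\phi_1,\phi_2,\phi_3)$, $D=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ and $\kappa_a=d\lambda_a^2$. Let $\Delta$ be the tetrahedron with vertices $\phi(1),\dots,\phi(4)$. A point $m\in\Delta$ encodes the probability vector $X_i(m)=(1+m\cdot\phi(i))/4$.

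A *law* will mean a probability measure on $\Delta$ that has mean zero and is invariant under each of $m_1\mapsto-m_1$ and $m_3\mapsto-m_3$. For a law $\mu$ set

$$
q_a=\mu(m_a^2),\qquad s_a=(d-1)\lambda_a^2q_a,\qquad Q=q_1+q_2+q_3 .
$$

Mixed second moments vanish by symmetry. Let $\mu_n$ be the law of $\mathbf E[\phi(\sigma_\rho)\mid\sigma(n)]$, with corresponding quantities $q_a(n)$, $s_a(n)$ and $Q_n$. In the notation of [8], $q(n)=(x_n-y_n,\,-4z_n,\,\bar x_n-\bar y_n)$.

For $m^1,\dots,m^d\in\Delta$ put

$$
Z=\prod_{j=1}^d(1+Dm^j\cdot\phi),\qquad N=\langle Z\rangle,\qquad \Psi=\frac{\langle Z\phi\rangle}{N},
$$

$$
B[\nu_1,\dots,\nu_d](f)=\int Nf(\Psi)\,d\nu_1(m^1)\cdots d\nu_d(m^d).
$$

Each factor of $Z$ is at least $4\min\mathbf P_{ij}$, so $N$ and $\Psi$ are smooth. In $B$, exponents denote repeated arguments and omitted arguments equal $\delta_0$. For example, $B[\nu](f)=\nu(f\circ D)$.

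By Bayes' rule, $\sigma(n+1)$ has density $N$ with respect to $d$ independent copies of $\sigma(n)$, and its posterior is $\Psi$. Hence

$$
\mu_{n+1}=T\mu_n,\qquad T\mu:=B[\mu^d].
$$

For $a=1,3$ let $\pi_a$ set the coordinate $m_a$ to zero, and write $\pi=\pi_3$. The posterior in the merged model has law $\mu_n^\circ=T^n\pi\mu_0$.

For a linear functional $\nu$, we write $\nu=O(t)$ if $|\nu(f)|\le Ct\|f\|_{C^k}$ for some fixed $C$ and $k$. Acting on one variable at a time gives

$$
B[O(t_1),\dots,O(t_d)]=O(t_1\cdots t_d).
$$

For a function on $\Delta$, $O(t)$ refers to each $C^k$ norm. Except in Sections 4.2 and 5.4, $d$ is fixed and constants are uniform over compact sets of positive matrices $\mathbf P$.

### 2.2. Preliminary analyses

Write $\nu\preceq\mu$ if $\nu(f)\le\mu(f)$ for all continuous convex $f$. Every law satisfies $\delta_0\preceq\pi_a\mu\preceq\mu$.

**Lemma 2.1.** *If $\nu\preceq\mu$, then $|\mu(f)-\nu(f)|\le\frac12\sup\|\nabla^2f\|\,(Q(\mu)-Q(\nu))$.*

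*Proof.* The functions $\frac12\sup\|\nabla^2f\|\,|m|^2\pm f$ are convex. ∎

In particular, $\mu-\delta_0=O(Q)$ and $\mu-\pi_a\mu=O(q_a)$.

**Lemma 2.2.** *The map $B$ is increasing in each law. The sequences $\mu_n$ and $\mu_n^\circ$ decrease to fixed points $\mu_\infty\succeq\mu^\circ$ of $T$, and $\mu^\circ$ is the largest fixed point with $q_3=0$. The law $\mu_\infty$ is increasing in $|\lambda_1|$ and $|\lambda_3|$, and $Q(\mu_\infty)$ is upper semicontinuous in the parameters.*

*Proof.* Both $N$ and $N\Psi$ are affine in each $m^j$, so $Nf(\Psi)$ is convex in $m^j$ for convex $f$. The laws $\mu_0$ and $\pi\mu_0$ are carried by the vertices of the simplices $\Delta$ and $\pi\Delta$. They are therefore the largest laws on these simplices. Since $T$ is weakly continuous and preserves the laws on $\pi\Delta$, the statements on the limits follow.

Exchanging the two labels of a block on the odd levels changes the sign of $\lambda_1$ or $\lambda_3$, so these signs are irrelevant. Multiplying $\lambda_a$ by $\theta\in[0,1]$ amounts to multiplying $m_a$ by $\theta$ before applying $T$. For $a=1,3$ this decreases a law, by symmetry and Jensen's inequality. Finally, $Q(\mu_\infty)=\inf_nQ_n$ is an infimum of continuous functions. ∎

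The next lemma is the usual linear estimator bound.

**Lemma 2.3.** *For every law, $q_a(T\mu)\ge\kappa_aq_a/(1+s_a)$.*

*Proof.* Let $S=\sum_jm_a^j$. Under the probability measure $N\,d\mu^{\otimes d}$ we have $\mathbf E[S\Psi_a]=d\lambda_aq_a$ and $\mathbf ES^2=dq_a(1+s_a)$. Apply the Cauchy–Schwarz inequality. ∎

By induction, an orbit of $T$ that starts with $q_a=1$ satisfies

$$
q_a(n)\ge\frac{\kappa_a-1}{(d-1)\lambda_a^2}\quad\text{if }\kappa_a>1,\qquad\qquad q_a(n)\ge\frac1{n+1}\quad\text{if }\kappa_a=1. \tag{2.2}
$$

### 2.3. An equivalent condition for in-block non-reconstruction

**Lemma 2.4.** *The model is non-reconstructible if and only if $\mu_\infty=\delta_0$, and the merged model is non-reconstructible if and only if $\mu^\circ=\delta_0$. In-block reconstruction fails if and only if $q_3(\mu_\infty)=0$, or equivalently $\mu_\infty=\mu^\circ$.*

*Proof.* The density of $\sigma^i(n)$ with respect to $\sigma(n)$ is $1+m\cdot\phi(i)$, and likewise for $\tau(n)$. In particular,

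$$
d_{TV}(\sigma^3(n),\sigma^4(n))=\sqrt2\,\mu_n(|m_3|). \tag{2.3}
$$

The last equivalence is the maximality of $\mu^\circ$. ∎

## 3. Recursive formulas

### 3.1. Distributional recursion

Children can be added one at a time. Let $F_f(x,z)=Nf(\Psi)$, computed from $Z=(1+x\cdot\phi)(1+z\cdot\phi)$. Then

$$
B[\nu_1,\dots,\nu_k](f)=\iint F_f(Dm,z)\,d\nu_1(m)\,dB[\nu_2,\dots,\nu_k](z). \tag{3.1}
$$

In $F_f$ we have $N=1+x\cdot z$ and $\Psi=z+C(z)x/N$, where $C(z)$ is the covariance matrix of $\phi$ under $X(z)$. Therefore

$$
F_{m_a^2}(x,z)=(\text{an affine function of }x)+\frac{(C(z)x)_a^2}{1+x\cdot z}. \tag{3.2}
$$

### 3.2. Linearization in the in-block direction

Regard functions on $\pi\Delta$ as functions on $\Delta$ that do not depend on $m_3$. Suppose $m_3^j=0$ for all $j\ge2$. Then $N,\Psi_1,\Psi_2$ do not depend on $m_3^1$, and

$$
\Psi_3=\lambda_3m_3^1\,\frac AN,\qquad A=\prod_{j=2}^d(1-\lambda_2m_2^j).
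$$

For a law $\nu$ on $\pi\Delta$ define the positive operator

$$
\mathcal L_\nu h(m^1)=\int\frac{A^2}{N}\,h(\Psi)\,d\nu(m^2)\cdots d\nu(m^d).
$$

Write a general law as $\mu=\pi\mu+\omega$ and expand $T\mu$ in $\omega=O(q_3)$. For smooth $h$ on $\pi\Delta$ this gives

$$
\begin{aligned}
T\mu(m_3^2h)&=\kappa_3\,\mu\big(m_3^2\,\mathcal L_{\pi\mu}h\big)+S(\mu),\\
S(\mu)&=\sum_{k\ge2}\binom dkB[\omega^k,(\pi\mu)^{d-k}](m_3^2h)=O(q_3^2).
\end{aligned} \tag{3.3}
$$

Since $N=1$ when at most one $m^j$ is nonzero, expanding in $\nu-\delta_0$ gives

$$
\mathcal L_\nu h=h\circ D+O(Q(\nu)),\qquad \mathcal L_\nu1(0)=1+s_2(\nu)+O(Q(\nu)^2). \tag{3.4}
$$

**Lemma 3.1.** *For every law $\nu$ on $\pi\Delta$ there are $\Lambda(\nu)>0$ and a probability measure $\xi$ on $\pi\Delta$ such that*

$$
h_\nu(m)=\int\frac{d\xi(v)}{1+m\cdot Dv}\qquad\text{satisfies}\qquad\mathcal L_\nu h_\nu=\Lambda(\nu)h_\nu .
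$$

*The function $\mathcal L_{\nu'}h_\nu$ is increasing in $\nu'$. Moreover $h_\nu=1+O(Q)$ and $\Lambda(\nu)=1+s_2+O(Q^2)$.*

*Proof.* By the Schauder–Tychonoff theorem, the map $\xi\mapsto\xi\mathcal L_\nu/\xi(\mathcal L_\nu1)$ on probability measures has a fixed point. Thus $\xi\mathcal L_\nu=\Lambda(\nu)\xi$ for some $\Lambda(\nu)>0$. For $g_v(m)=(1+m\cdot Dv)^{-1}$ we have

$$
\mathcal L_\nu g_v(m)=\int\frac{A^2\,d\nu^{\otimes(d-1)}}{\big\langle(1+Dm\cdot\phi)(1+Dv\cdot\phi)\prod_{j\ge2}(1+Dm^j\cdot\phi)\big\rangle}.
$$

This is symmetric in $m$ and $v$, so $\mathcal L_\nu h_\nu(m)=\xi(\mathcal L_\nu g_m)=\Lambda(\nu)h_\nu(m)$. In each $m^j$ the integrand is the square of an affine function divided by a positive affine function. It is therefore convex, which gives the monotonicity.

By (3.4), $\Lambda(\nu)\xi(f)=\xi(f\circ D)+O(Q)$. Taking $f=1,m_a,m_a^2$ shows that $\Lambda(\nu)=1+O(Q)$ and $\xi=\delta_0+O(Q)$. Hence $h_\nu=1+O(Q)$ and $\Lambda(\nu)=\xi(\mathcal L_\nu1)=\mathcal L_\nu1(0)+O(Q^2)$. ∎

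**Lemma 3.2.** *Suppose $\nu_n=T^n\nu_0\to\nu$, with $q_3(\nu_0)>0=q_3(\nu)$. Then $q_3(\nu_n)^{1/n}\to\kappa_3\Lambda(\nu)$. In particular $\kappa_3\Lambda(\nu)\le1$.*

*Proof.* We may assume $\lambda_3\ne0$. Then $y_n=\nu_n(m_3^2h_\nu)\asymp q_3(\nu_n)$ is positive by Lemma 2.3. Since $\mathcal L_{\pi\nu_n}h_\nu\to\Lambda(\nu)h_\nu$ uniformly, (3.3) gives $y_{n+1}/y_n\to\kappa_3\Lambda(\nu)$. ∎

Everything in this subsection also holds with the blocks exchanged. We write $\Lambda_3(\nu)=\Lambda(\nu)$, and $\Lambda_1(\nu)$ for its counterpart when $\nu$ is a law on $\pi_1\Delta$.

### 3.3. Main expansions

If $\tilde\mu\preceq\mu$ and $\gamma=Q(\mu)-Q(\tilde\mu)$, replacing one argument at a time gives

$$
T\mu(f)-T\tilde\mu(f)=d\,(\mu-\tilde\mu)(f\circ D)+O(Q\gamma),\qquad Q=Q(\mu). \tag{3.5}
$$

For the next order, let $\ell_q(f)=\frac12\sum_aq_a\partial_a^2f(0)$. Take two children and put $x=Dm^1$, $y=Dm^2$. By (2.1), $N=1+x\cdot y$ and

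$$
N\Psi=x+y+(x_1y_2+x_2y_1,\ x_1y_1-x_3y_3,\ -x_3y_2-x_2y_3).
$$

Put $t_a=\lambda_a^2q_a$. Reading off the coefficients of $x_b^2y_c^2$ in $N\Psi_a^2$, we obtain

$$
B[\ell_q^2](m_a^2)=2t_at_2-2t_a^2\quad(a=1,3),\qquad B[\ell_q^2](m_2^2)=t_1^2+t_3^2-2t_2^2. \tag{3.6}
$$

Now use $T\mu=\sum_k\binom dkB[(\mu-\delta_0)^k]$. Whenever $\mu=\delta_0+\ell_q+O(Q^2)$, it gives

$$
\begin{aligned}
s_a(T\mu)&=\kappa_as_a(1+s_2-s_a)+O(Q^3)\qquad(a=1,3),\\
s_2(T\mu)&=\kappa_2G(s)+O(Q^3),\qquad G(s)=s_2-s_2^2+\tfrac12(s_1^2+s_3^2).
\end{aligned} \tag{3.7}
$$

Up to scaling, the main terms are those of [8].

## 4. Concentration analysis

### 4.1. Fixed points near the trivial one

In this subsection all $\kappa_a\le6/5$. Then $|d\lambda^\alpha|$ is bounded by a constant smaller than $1$ for every multi-index $\alpha$ with $|\alpha|\ge3$. Let $\tilde\mu\preceq\mu$ be fixed points of $T$ with $Q=Q(\mu)$ small. Tildes refer to $\tilde\mu$, and $\gamma=Q-\tilde Q$.

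**Lemma 4.1.**

*(a) $\mu-\tilde\mu=\ell_{q-\tilde q}+O(Q\gamma)$. In particular, $\mu=\delta_0+\ell_q+O(Q^2)$.*

*(b) For $a=1,3$, $\mu-\pi_a\mu=\frac12q_a\,\partial_a^2|_0+O(Qq_a)$. If $q_a>0$, then $\kappa_a=1+O(Q)$.*

*Proof.* (a) By (3.5), $(1-d\lambda^\alpha)(\mu-\tilde\mu)(m^\alpha)=O(Q\gamma)$. So the moments of $\mu-\tilde\mu$ of degrees $3$ and $4$ are $O(Q\gamma)$. Let $R$ be the remainder of the third-order Taylor polynomial of $f$ at $0$. Its Hessian is $O(|m|^2)$, so $C|m|^4\pm R$ are convex for some $C=O(\|f\|_{C^4})$. Hence

$$
|(\mu-\tilde\mu)(R)|\le C(\mu-\tilde\mu)(|m|^4)=O(Q\gamma).
$$

(b) Apply (3.5) to $\pi_a\mu\preceq\mu$ and a monomial $m^\alpha$ divisible by $m_a^2$. This gives $(1-d\lambda^\alpha)\mu(m^\alpha)=O(Qq_a)$. The case $m^\alpha=m_a^2$ is the second claim, and the moments of this kind of degrees $3$ and $4$ are $O(Qq_a)$. The part of $f-f\circ\pi_a$ that is even in $m_a$ equals $m_a^2g$, with $g$ smooth and $g(0)=\frac12\partial_a^2f(0)$. Expanding $g$ to first order proves the first claim. ∎

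The next lemma says that an in-block coordinate cannot gain much more than the block coordinate does.

**Lemma 4.2.** *Let $a\in\{1,3\}$ and $q_a>0$. If $\tilde q_a=0$, assume $\kappa_a\Lambda_a(\tilde\mu)\le1$. Then*

$$
s_a-\tilde s_a\le s_2-\tilde s_2+O(Q\gamma), \tag{4.1}
$$

$$
\kappa_a^{-1}\ge1+\tilde s_2-\tilde s_a+O(\tilde Q^2), \tag{4.2}
$$

*and (4.2) is an equality if $\tilde q_a>0$.*

*Proof.* Take $a=3$. Put $h=h_{\pi\tilde\mu}=1+O(\tilde Q)$, $f=m_3^2h$ and $e=\kappa_3^{-1}-\Lambda(\pi\tilde\mu)$. By (3.3), Lemma 4.1(b) and (3.6),

$$
e\,\tilde\mu(f)=\kappa_3^{-1}S(\tilde\mu)=-\tilde q_3\tilde s_3\,(1+O(\tilde Q)).
$$

So $e=-\tilde s_3(1+O(\tilde Q))$ if $\tilde q_3>0$, and $e\ge0$ by assumption otherwise. Lemma 3.1 now gives (4.2).

Next we subtract the identities (3.3) for $\mu$ and $\tilde\mu$, with this same $h$. The function $g=\mathcal L_{\pi\mu}h-\mathcal L_{\pi\tilde\mu}h$ is $O(\gamma)$. To evaluate it at $0$, change one argument at a time, and replace the other arguments by $\delta_0$ and $h$ by $1$. This gives

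$$
g(0)=(d-1)(\mu-\tilde\mu)\big((1-\lambda_2m_2)^2\big)+O(Q\gamma)=s_2-\tilde s_2+O(Q\gamma).
$$

By Lemma 4.1(b), $\mu(m_3^2g)=q_3(s_2-\tilde s_2)+O(Qq_3\gamma)$.

We have $\omega-\tilde\omega=O(\gamma)$ and $\pi\mu-\pi\tilde\mu=O(\gamma)$. Both parts of Lemma 4.1 and (3.6) therefore give

$$
\begin{aligned}
S(\mu)-S(\tilde\mu)&=\binom d2B[\omega-\tilde\omega,\ \omega+\tilde\omega,\ (\pi\mu)^{d-2}](f)+O(q_3^2\gamma)\\
&=-\kappa_3(q_3s_3-\tilde q_3\tilde s_3)+O(Qq_3\gamma).
\end{aligned}
$$

Consequently

$$
e\,(\mu-\tilde\mu)(f)=q_3(s_2-\tilde s_2)-q_3s_3+\tilde q_3\tilde s_3+O(Qq_3\gamma).
$$

If $\tilde q_3=0$, the left side is nonnegative. Otherwise it equals $-\tilde s_3(q_3-\tilde q_3)+O(Qq_3\gamma)$, because $(\mu-\tilde\mu)(f)=q_3-\tilde q_3+O(Q\gamma)$. In both cases, division by $q_3$ gives (4.1). ∎

**Lemma 4.3.** *There are homogeneous cubic polynomials $K_a$, with coefficients continuous in the parameters, such that*

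$$
q_a=\kappa_aq_a+\binom d2B[\ell_q^2](m_a^2)+K_a(q)+O(Q^4).
$$

*If $\lambda_1=\lambda_2=\lambda_3=\lambda$ and $d\lambda^2=1$, then*

$$
\sum_aK_a(1,1,1)=-\frac{d-1}{d^2}\Big(7(d+1)+\frac{36}{\lambda}\Big). \tag{4.3}
$$

*Proof.* Write $\ell=\ell_q$. For $3\le|\alpha|\le6$, Lemma 4.1(a) and the fixed point equation give

$$
\mu(m^\alpha)=c_\alpha+O(Q^3),\qquad c_\alpha=\binom d2\frac{B[\ell^2](m^\alpha)}{1-d\lambda^\alpha}.
$$

Here $c_\alpha=0$ for $|\alpha|\ge5$, since $N\Psi^\alpha$ vanishes to order $|\alpha|$ at the origin. Hence $\mu=\delta_0+\ell+\ell'+O(Q^3)$, where $\ell'(f)=\sum_{|\alpha|=3,4}c_\alpha\partial^\alpha f(0)/\alpha!$. The expansion follows with

$$
K_a=d(d-1)B[\ell,\ell'](m_a^2)+\binom d3B[\ell^3](m_a^2).
$$

For (4.3), $\ell$ is half the Laplacian at $0$ and $D=\lambda I$, so we may rotate coordinates. Use the basis $(\phi_1+\phi_3)/\sqrt2$, $\phi_2$, $(\phi_1-\phi_3)/\sqrt2$. These functions take the values $\pm1$, and the product of any two is the third. Now $N\Psi_1=x_1+y_1+x_2y_3+x_3y_2$, and cyclically, so

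$$
B[\ell^2](m_1m_2m_3)=6\lambda^4,\qquad B[\ell^2](|m|^4)=30\lambda^4,\qquad B[\ell^2](1)=0 .
$$

Also $C(z)_{11}=1-z_1^2$ and $C(z)_{12}=z_3-z_1z_2$, and cyclically. Thus

$$
J(z):=\sum_{a,b}C(z)_{ab}^2=3-12z_1z_2z_3+|z|^4 .
$$

By (3.1) and (3.2),

$$
B[\ell^3](|m|^2)=\lambda^2B[\ell^2](J)=-42\lambda^6,
$$

$$
B[\ell,\ell'](|m|^2)=\lambda^2\ell'(J\circ D)=\lambda^2\,\frac{1-\lambda^2}{2}\Big(\frac{-72\lambda^3}{1-\lambda}+\frac{30\lambda^4}{1-\lambda^2}\Big)=-\lambda^2(36\lambda^3+21\lambda^4).
$$

Substituting these into $\sum_aK_a$ gives (4.3). ∎

### 4.2. Fixed points at large degree

Fix $(\lambda_1,\lambda_2)\neq(0,0)$, and let $d$ be large and $\kappa_3\le1$. The entries of $\mathbf P$ are then bounded below uniformly in $d$. Here constants do not depend on $d$, and $\varepsilon_d$ denotes a quantity $O(e^{-cd})$. Put

$$
\mu=\mu_\infty=\pi\mu+\omega,\qquad \nu_t=B[(\pi\mu+t\omega)^{d-1}],\qquad \nu^\circ=B[(\mu^\circ)^{d-1}].
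$$

For $t\in[0,1]$ we have $\mu^\circ\preceq\pi\mu+t\omega\preceq\mu$, and hence $\nu^\circ\preceq\pi\nu_t$.

**Lemma 4.4.** *Uniformly in $t\in[0,1]$, with $q_3=q_3(\mu)$,*

$$
\nu^\circ(1-z_2^2)\le\varepsilon_d,\qquad Q(\pi\nu_t)-Q(\nu^\circ)\le\varepsilon_dq_3,\qquad \nu_t\big(z_3^2(1+z_2)\big)\le\varepsilon_dq_3 .
$$

*Proof.* Call two states *separated* if they lie in different blocks, or if they are $1$ and $2$ and $\lambda_1\ne0$. Let $V(z)$ be the sum of $X_i(z)X_k(z)$ over separated pairs.

By (2.2), $q_a(\mu^\circ)\ge1/2$ for each $a\in\{1,2\}$ with $\lambda_a\neq0$. Write $L_i=1+Dm\cdot\phi(i)$. For a separated pair and any law $\nu\succeq\mu^\circ$ we get $\nu((L_i-L_k)^2)\ge c$. Since $L_i,L_k\le4$,

$$
\nu\big(\sqrt{L_iL_k}\big)=1-\tfrac12\nu\big((\sqrt{L_i}-\sqrt{L_k})^2\big)\le1-c' .
$$

Moreover $NX_i(\Psi)X_k(\Psi)\le\sqrt{Z(i)Z(k)}$, which factorizes over the children. Hence

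$$
B[\cdots](V)\le\varepsilon_d \tag{4.4}
$$

whenever all arguments are probability measures and all but at most two are laws dominating $\mu^\circ$. This gives the first bound, since $1-z_2^2\le4V(z)$.

Let $a=2$, or let $a=1$ and $\lambda_1\ne0$. By (3.2), the Hessian of $F_{m_a^2}$ in $x$ is $O(C(z)_{aa})=O(V(z))$. If $\lambda_1=0$, the first coordinate vanishes under all the laws involved and can be ignored. Replace the children one at a time, using (3.1), (4.4) and Lemma 2.1. With $d$ children we obtain

$$
Q(\pi\mu)-Q(\mu^\circ)\le\varepsilon_d\,(Q(\mu)-Q(\mu^\circ)),
$$

so $Q(\mu)-Q(\mu^\circ)\le2q_3$. The same argument with $d-1$ children gives the second bound.

Finally, $|\log(Z(3)/Z(4))|\le C|\lambda_3|\sum_j|m_3^j|$. At $z=\Psi$ this yields

$$
z_3^2(1+z_2)=4(X_3-X_4)^2(X_1+X_2)\le CV(z)\sum_j(m_3^j)^2 .
$$

In the $j$th term, fix $m^j$ and apply (4.4). This gives the third bound. ∎

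## 5. Proof of the Main Theorem

Throughout this section $h=h_{\mu^\circ}$.

### 5.1. The growth rate and part (i)

Let $m^\circ(n)=\mathbf E[\phi(\sigma_\rho)\mid\tau(n)]$ and $\xi_n(f)=\beta^{-2n}\mathbf E[W_n^2f(m^\circ(n))]$. Bayes' rule gives $W_{n+1}=\beta W_nA/N$, where $W_n$ is computed in the subtree of the first child $v_1$. Therefore $\xi_{n+1}=\xi_n\mathcal L_{\mu_n^\circ}$, and $\xi_{n+1}(h)/\xi_n(h)\to\Lambda(\mu^\circ)$. So the limit (1.1) exists, and $\Lambda=\Lambda(\mu^\circ)$.

Given all other spins, any spin lies in $\{1,2\}$ with probability at least some $c>0$. Thus $W_n\le(1-c)^n$. Since $\mathbf EW_n=\beta^n/2$, we get $\Lambda<1/\beta$.

Now let $m^1,\dots,m^d$ be independent with law $\mu^\circ$. Since $\mathbf EA=1$, the Cauchy–Schwarz inequality gives

$$
1\le\mathbf E\Big[\frac{A^2h(\Psi)}N\,\Big|\,m^1\Big]\,\mathbf E\Big[\frac N{h(\Psi)}\,\Big|\,m^1\Big]=\Lambda h(m^1)\,\mathbf E\Big[\frac N{h(\Psi)}\,\Big|\,m^1\Big].
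$$

Divide by $h(m^1)$, integrate, and use $T\mu^\circ=\mu^\circ$. This shows $\Lambda\ge1$.

If $\Lambda=1$, equality holds, and so $Ah(\Psi)/N=h(m^1)$ almost surely. As $Z(3)/N=1-\Psi_2$, this means

$$
(1-\Psi_2)\,h(\Psi)=(1-\lambda_2m_2^1)\,h(m^1).
$$

The left side is symmetric in the independent variables $m^j$, so both sides are almost surely constant. Under the equivalent measure with density $N$, the variable $\Psi$ has law $\mu^\circ$. Hence $(1-m_2)h=(1-\lambda_2m_2)h$, and so $m_2=0$, holds $\mu^\circ$-almost surely. Then $\Psi_2=0$ reads

$$
\prod_j(1+\sqrt2\lambda_1m_1^j)+\prod_j(1-\sqrt2\lambda_1m_1^j)=2 .
$$

This fails when all $\lambda_1m_1^j$ are positive. By symmetry $\lambda_1m_1=0$ almost surely, and thus $\mu^\circ=T\mu^\circ=\delta_0$. Conversely, $\Lambda(\delta_0)=1$. Lemma 2.4 and (2.2) complete the proof of (i).

### 5.2. Part (ii)

We may assume $\lambda_3\ne0$. With noise parameter $\theta$, the posterior has law $\mu_n^\theta=T^n\mu_0^\theta$, where $\mu_0^\theta$ is the image of $\mu_0$ under $m_3\mapsto\theta m_3$. Put $y_n=\mu_n^\theta(m_3^2h)$. As in (2.3), the question is whether $y_n\to0$. Lemma 2.3 gives $y_{n+1}\ge cy_n$.

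Suppose $\kappa_3\Lambda>1$. Since $\pi\mu_n^\theta\succeq\mu^\circ$, Lemma 3.1 and (3.3) give $y_{n+1}\ge\kappa_3\Lambda y_n-Cy_n^2$. The two lower bounds together imply $\inf_ny_n>0$.

Suppose $\kappa_3\Lambda<1$. Choose $k$ and $r<1$ such that $\kappa_3\mathcal L_{\mu_k^\circ}h\le rh$. For $n\ge k$,

$$
\pi\mu_n^\theta=T^k\pi\mu_{n-k}^\theta+O(y_{n-k}),\qquad T^k\pi\mu_{n-k}^\theta\preceq\mu_k^\circ,\qquad y_{n-k}\le c^{-k}y_n .
$$

Hence $y_{n+1}\le ry_n+C_ky_n^2$. Since $y_k\le C_k\theta^2$, we get $y_n\to0$ for small $\theta$.

This proves (ii). The case $\theta=1$ also proves the "if" direction of (iii).

### 5.3. Part (iii)(a)

Let $\lambda^*$ be a non-reconstructible parameter. By (2.2), all $\kappa_a^*\le1$. Suppose for a contradiction that some sequence of parameters tending to $\lambda^*$ has

$$
q_3(\mu_\infty)>0\qquad\text{and}\qquad\kappa_3\Lambda\le1 .
$$

The signs of $\lambda_1$ and $\lambda_3$ are irrelevant, so we may assume that $\lambda_1^*\lambda_2^*\ge0$ and $\lambda_3^*\lambda_2^*\ge0$.

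We apply Section 4.1 to $\mu=\mu_\infty$ and $\tilde\mu=\mu^\circ$. Here $Q\to0$ by upper semicontinuity, and $\gamma>0$. If $\tilde q_1=0$, then Lemma 3.2 for the first block and the orbit $\mu_n^\circ$ gives $\kappa_1\Lambda_1(\tilde\mu)\le1$. So (4.1) holds for $a=1,3$, trivially so if $q_1=0$.

By Lemma 4.1(b), $\kappa_a=1+O(Q)$ for each $a\in\{1,3\}$ with $q_a>0$. Hence (4.1) gives $\gamma\asymp q_2-\tilde q_2$. Then (3.5) with $f=m_2^2$ gives $\kappa_2=1+O(Q)$. Put

$$
u=\tilde s_2,\qquad w=\tilde s_1,\qquad t=s_2-\tilde s_2,
$$

so that $t\asymp\gamma$ and $u+w\asymp\tilde Q$.

*Step 1: $\tilde Q=O(Q^2)$.* Write $s_2/\kappa_2=G(s)+R$ and $u/\kappa_2=G(\tilde s)+\tilde R$. By (3.7), $\tilde R=O(\tilde Q^3)$.

We also have $R-\tilde R=O(Q^2\gamma)$. Indeed, in $\sum_k\binom dkB[(\mu-\delta_0)^k]$ the terms with $k\ge3$ change by $O(Q^2\gamma)$ when $\mu$ is replaced by $\tilde\mu$. For $k=2$, Lemma 4.1(a) gives

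$$
B[\mu-\tilde\mu,\ \mu+\tilde\mu-2\delta_0]=B[\ell_q^2]-B[\ell_{\tilde q}^2]+O(Q^2\gamma).
$$

Eliminating $\kappa_2$, we obtain

$$
-ut(u+t)+\tfrac12\big[u(s_1^2+s_3^2)-(u+t)w^2\big]=O\big(t(uQ^2+\tilde Q^3)\big).
$$

By (4.1), $s_1^2+s_3^2\le(w+t)^2+t^2+O(Q^2t)$. Substituting this and dividing by $t$ gives

$$
u^2+(u-w)^2=O(uQ^2+\tilde Q^3).
$$

The left side is comparable to $\tilde Q^2$, so $\tilde Q=O(Q^2)$. By (4.1) again,

$$
s_1,\ s_3\le s_2+O(Q^2),\qquad s_2\asymp Q. \tag{5.1}
$$

*Step 2: $\lambda^*$ is a critical Potts point.* Put $e_a=\kappa_a^{-1}-1$. If $\tilde Q=0$, then $e_2\ge0$ by (2.2). If $\tilde Q>0$, then the equation for $u$ forces $u>0$, and

$$
e_2=-u+\frac{w^2+O(\tilde Q^3)}{2u}\ge-2u. \tag{5.2}
$$

In both cases $e_2\ge-CQ^2$. The equation $e_2s_2=-s_2^2+\frac12(s_1^2+s_3^2)+O(Q^3)$ now gives $s_1^2+s_3^2\ge2s_2^2-O(Q^3)$. Together with (5.1), this yields

$$
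s_1=s_2+O(Q^2),\qquad s_3=s_2+O(Q^2). \tag{5.3}
$$

In particular $q_1>0$. Hence every $\kappa_a\to1$, every $q_a/Q\to1/3$, and $\lambda^*=(\lambda,\lambda,\lambda)$ with $d\lambda^2=1$.

*Step 3: the sign of $e_1+e_2+e_3$.* If $\tilde Q=0$, every $e_a$ is nonnegative, by (4.2) and Step 2. If $\tilde Q>0$, then (4.2) and (5.2) give

$$
e_1+e_2+e_3\ge\frac{u^2+(u-w)^2+O(\tilde Q^3)}{2u}\ge0 .
$$

On the other hand, divide the equations of Lemma 4.3 by $\kappa_aq_a$ and add them. With $K_a$ evaluated at $\lambda^*$,

$$
e_1+e_2+e_3=\frac{(s_1-s_2)^2+(s_3-s_2)^2}{2s_2}+\Big(\sum_aK_a(1,1,1)+o(1)\Big)\frac{Q^2}{9}.
$$

The first term is $O(Q^3)$ by (5.3). So (4.3) forces $7(d+1)+36/\lambda\le0$, which means $\lambda=-d^{-1/2}$ and $d\le24$. By (P2), $\lambda^*$ is then reconstructible, a contradiction.

### 5.4. Part (iii)(b)

We use the notation and conventions of Section 4.2. By monotonicity in $|\lambda_3|$, it suffices to prove $q_3=0$ when $\kappa_3\Lambda=1$. Then $\beta\le\kappa_3\le1$, which is admissible for large $d$. By the formula in Lemma 3.1, $h\ge1/4$ and all derivatives of $h$ are bounded uniformly in $d$.

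Let $f=m_3^2h$, and let $\bar F$ be the average of $F_f(x,z)$ over the signs of $x_3$ and $z_3$. By Taylor's formula,

$$
\bar F(x,z)-\bar F(\pi x,z)=x_3^2\big[H_0(x,\pi z)+z_3^2H_1(x,z)\big],
$$

where $H_0$ and $H_1$ have uniformly bounded derivatives. For $z\in\pi\Delta$ we have $H_0=(1-z_2)^2h(\Psi)/N$. Therefore

$$
\int H_0(Dm,z)\,d\nu^\circ(z)=\mathcal L_{\mu^\circ}h(m)=\Lambda h(m). \tag{5.4}
$$

Consider the edge $z=(0,-1,\sqrt2\,r)$, $|r|\le1$, of $\Delta$. Put $v=(0,-1,0)$ and $\zeta=\sqrt2x_3/(1-x_2)$. On this edge $F_f=2h(v)(1-x_2)(r+\zeta)^2/(1+r\zeta)$, so

$$
\frac{\bar F}{2h(v)(1-x_2)}=1-\frac{(1-r^2)(1-\zeta^2)}{1-r^2\zeta^2}\le r^2+\zeta^2-r^2\zeta^2,
$$

with equality when $r\zeta=0$. Thus $H_1\le-c$ on the edge. Every $z\in\Delta$ lies within distance $C(1+z_2)$ of the edge, so $H_1\le-c+C(1+z_2)$ everywhere.

Differentiating $T(\pi\mu+t\omega)(f)$ in $t$ and using (3.1), we get

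$$
\mu(f)=T\mu(f)=\kappa_3\int_0^1\!\!\iint m_3^2\big[H_0(Dm,\pi z)+z_3^2H_1(Dm,z)\big]\,d\mu(m)\,d\nu_t(z)\,dt .
$$

By Lemmas 4.4 and 2.1 and (5.4), the $\nu_t$-integral of $H_0$ is at most $\Lambda h(m)+\varepsilon_dq_3$. Lemma 2.3 with $d-1$ children gives $\nu_t(z_3^2)\ge c\,tq_3$. So by Lemma 4.4, the $\nu_t$-integral of $z_3^2H_1$ is at most $(\varepsilon_d-ct)q_3$. Altogether,

$$
\mu(f)\le\kappa_3\Lambda\,\mu(f)+\kappa_3(\varepsilon_d-c)\,q_3^2 .
$$

Since $\kappa_3\Lambda=1$, this forces $q_3=0$ for large $d$.

Finally, the function $H_0(Dv,z)-\beta^{-1}h(v)(1-z_2)$ on $\pi\Delta$ vanishes where $z_2=\pm1$, so it is $O(1-z_2^2)$. By (5.4) and Lemma 4.4, $|\Lambda-1/\beta|\le\varepsilon_d$. The Main Theorem is proved. ∎

## 6. Proofs of Theorem 1.2 and Corollary 1.3

### 6.1. Proof of Theorem 1.2

The first statement follows from Lemmas 2.4 and 3.2.

Assume now that $Q_n\to0$ and $0<\kappa_3<1$. Then $\kappa_1,\kappa_2\le1$ by (2.2). By (3.3)–(3.5),

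$$
q_3(n+1)=\kappa_3q_3(n)(1+O(Q_n)),\qquad q_a(n+1)=\kappa_aq_a(n)+O(Q_n^2). \tag{6.1}
$$

Thus $q_3(n)$, which is positive by Lemma 2.3, decays exponentially. If $\kappa_1,\kappa_2<1$, then $Q_n$ also decays exponentially, and the asymptotics hold with $\eta=0$.

Suppose that $\kappa_1$ or $\kappa_2$ equals $1$. We use the following elementary fact. If $|y_{n+1}|\le r|y_n|+Cz_n$ for large $n$, where $r<1$ and $z_{n+1}/z_n\to1$, then $y_n=O(z_n)$.

Let $U_n$ be the sum of the $q_a(n)$ with $\kappa_a=1$. Lemmas 2.2 and 2.3 give $U_{n+1}/U_n\to1$. By (6.1) and the fact, $Q_n-U_n=O(U_n^2)$, and so $Q_{n+1}/Q_n\to1$. For $|\alpha|=3,4$, (3.5) gives

$$
|\mu_{n+1}(m^\alpha)|\le d^{-1/2}|\mu_n(m^\alpha)|+O(Q_n^2).
$$

These moments are therefore $O(Q_n^2)$, and (3.7) holds along the orbit.

Let $\chi_n$ be the probability measure $m_3^2\mu_n/q_3(n)$. By (3.3) and (3.4), $\chi_{n+1}(g)=\chi_n(g\circ D)+O(Q_n)$ for $g=m_a,m_a^2$ with $a=1,2$. Hence $\pi\chi_n=\delta_0+O(Q_n)$. Using (3.3) and (3.4) once more,

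$$
q_3(n+1)=\kappa_3q_3(n)\big(1+s_2(n)+O(Q_n^2+q_3(n))\big). \tag{6.2}
$$

It thus suffices to show that $Q_n=O(1/n)$ and that $s_2(n)-\eta/n$ is absolutely summable.

*One critical eigenvalue.* If $\kappa_a=1$ for exactly one $a$, then (3.7) becomes $s_a(n+1)=s_a-s_a^2+O(s_a^3)$. Taking reciprocals gives $s_a(n)=1/n+O(n^{-2}\log n)$. For $a=2$ this yields $\eta=1$. For $a=1$ we have $s_2(n)=O(n^{-2})$, so $\eta=0$.

*Two critical eigenvalues.* If $\kappa_1=\kappa_2=1$, then (3.7) gives

$$
s_1(n+1)+s_2(n+1)=s_1+s_2-\tfrac12\big[(s_1-s_2)^2+s_2^2\big]+O(Q_n^3). \tag{6.3}
$$

So $Q_n=O(1/n)$, and by (2.2) both $s_1(n)$ and $s_2(n)$ are comparable to $1/n$. By (3.7), the ratio $r_n=s_2(n)/s_1(n)$ satisfies

$$
\begin{aligned}
r_{n+1}-r_n&=s_1(n)\big(\tfrac12+r_n-2r_n^2\big)+O(n^{-2})\\
&=-2s_1(n)(r_n-r_+)(r_n-r_-)+O(n^{-2}),\qquad r_\pm=\frac{1\pm\sqrt5}{4}.
\end{aligned}
$$

Since $r_-<0$, for large $n$ we get $|r_{n+1}-r_+|\le(1-c/n)|r_n-r_+|+Cn^{-2}$ with some $c\in(0,1)$. Hence $r_n=r_++O(n^{-c})$. It follows that

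$$
\frac1{s_1(n+1)}-\frac1{s_1(n)}=1-r_++O(n^{-c}),
$$

and therefore

$$
s_2(n)=\frac{r_+}{1-r_+}\cdot\frac1n+O(n^{-1-c})=\frac{2+\sqrt5}{n}+O(n^{-1-c}).
$$

This proves the asymptotics of $q_3(n)$.

In all cases, the expansion that gave (3.3), applied to $m_3^4$, gives

$$
\mu_{n+1}(m_3^4)=d\lambda_3^4(1+O(Q_n))\,\mu_n(m_3^4)+O(q_3(n)^2).
$$

By (6.1), $y_n=\mu_n(m_3^4)/q_3(n)^2$ satisfies $y_{n+1}\le(1/d+o(1))y_n+C$, so it is bounded. Hölder's inequality gives $\mu_n(|m_3|)\asymp q_3(n)^{1/2}$, and (2.3) completes the proof. ∎

### 6.2. Proof of Corollary 1.3

By (P1) and Lemma 2.2, the model is non-reconstructible on the compact set

$$
\lambda_2=d^{-1/2},\qquad|\lambda_1|,|\lambda_3|\le d^{-1/2}.
$$

So (a) follows from Theorem 1.2.

In (b), every parameter with $\kappa_3\Lambda\le1$ is within $O(\varepsilon)$ of this set. The equivalence therefore follows from parts (ii) and (iii)(a) of the Main Theorem.

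It remains to expand $\Lambda$. Put $u=s_2(\mu^\circ)$, $w=s_1(\mu^\circ)$ and $Q=Q(\mu^\circ)$. Then $Q\to0$ as $\varepsilon\to0$, $u>0$ by (2.2), and $\Lambda=1+u+O(Q^2)$.

If $\kappa_1<1$ is fixed, then $q_1(\mu^\circ)=0$ by Lemma 4.1(b), and (3.7) gives $u=\varepsilon+O(\varepsilon^2)$.

If $\lambda_1=\lambda_2$, then $w>0$. The equality case of (4.2), with $\mu=\tilde\mu=\mu^\circ$, and (3.7) give

$$
\frac{\varepsilon}{1+\varepsilon}=w-u+O(Q^2),\qquad \frac{\varepsilon}{1+\varepsilon}\,u=u^2-\frac{w^2}2+O(Q^3).
$$

Thus $4u^2-2uw-w^2=O(Q^3)$, so $u=r_+w+O(Q^2)$. The first equation now gives $Q\asymp\varepsilon$ and $u=(2+\sqrt5)\varepsilon+O(\varepsilon^2)$. ∎

**Remark 6.1.** Fix $|\lambda_3|<d^{-1/2}$, and let $\lambda_1,\lambda_2\le d^{-1/2}$ be close to $d^{-1/2}$. By (P1) and Lemmas 2.2 and 4.1, $\mu_\infty$ has $q_3=0$ and small $Q$. The computation in (6.3), applied to this fixed point, gives $(s_1-s_2)^2+s_2^2=O(Q^3)$, and so $Q=0$. The model is therefore non-reconstructible there, and the non-tightness argument in [8, Section 5] cannot hold in that range. The non-tightness proved here concerns a given pair of states.
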